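# All Instances of the General Framework for Well-Structured Graph Transformation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** König and Stückrath gave a backward search for graph transformation systems that is generic in the order on graphs. The order has to be represented by a class of morphisms which is preserved by total pushouts and pushout closed. They exhibit three such orders, and we determine all of them. The conditions force order morphisms to be context-free derivations, and we characterise the sets of productions that occur. Over a fixed label set, the instances in which every graph has finitely many graphs below it form an explicit finite list, which excludes the topological minor ordering. An arbitrary instance is a well-quasi-order on all hypergraphs if and only if it contains the minor ordering. For the instances on the list, the same condition is necessary and sufficient for the decidability of coverability, provided that auxiliary edge labels may be used.

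## 1 Introduction

In a well-structured transition system [1, 10] the states carry a well-quasi-order (wqo), and larger states can simulate smaller ones. Under mild effectiveness assumptions, a backward search then decides whether a given state can be covered. For graph transformation systems (GTSs) the main design decision is the order. The minor ordering is a wqo on all graphs, but suits only systems that tolerate the contraction of edges [13]. The subgraph ordering suits every system, but is a wqo only on restricted sets of graphs, such as those of bounded path length [7].

König and Stückrath [15] treat these two orders and the induced subgraph ordering in a single framework. An order is given by a class of partial graph morphisms, and two conditions on pushouts make the backward step correct. Every further order satisfying the conditions promises a further class of analysable systems. Induced minors and topological minors are named in [15] as candidates.

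Instead of testing candidates one at a time, we ask what the conditions mean: *which orders are instances of the framework, and can any of them replace the minor ordering?*

We show that an instance is determined by what it does to the empty graph, to a single node and to a single edge, and we say exactly which such data occur (Theorem 2). Call an instance *finitary* if every graph has only finitely many graphs below it. The classification has three consequences.

- The finitary instances correspond to join-closed families of partitions. For directed graphs with one edge label there are exactly 14. Induced minors of multigraphs are among them, whereas topological minors and immersions are not (Theorem 3 and Corollary 1).
- An instance, finitary or not, is a wqo on all graphs if and only if it contains the minor ordering. Every other instance already fails to be a wqo on graphs of some bounded treewidth (Theorem 4).
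- For every finitary instance not containing the minor ordering, coverability is undecidable for a fixed compatible GTS that uses auxiliary labels (Theorem 5).

That the minor ordering is a wqo and yields decidability is known [13, 19]. Our contribution is the classification and the converse statements. Longer proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Well-structured Transition Systems

A quasi-order $\le$ is a *wqo* on a set if every infinite sequence $x_0,x_1,\dots$ in that set has indices $i<j$ with $x_i\le x_j$. A transition relation $\Rightarrow$ is *compatible* with $\le$ if, whenever $s\le t$ and $s\Rightarrow s'$, there is $t'\ge s'$ with $t\Rightarrow^* t'$. The *coverability problem* asks, given $s$ and $t$, whether $s\Rightarrow^* t'$ for some $t'\ge t$.

### 2.2 Graph Transformation Systems

Fix a finite set $\Lambda$ of labels, each with an arity $\mathit{ar}(\lambda)\ge 0$. A *graph* has finitely many nodes and labelled edges, together called its *elements*. A $\lambda$-edge is attached to a sequence of $\mathit{ar}(\lambda)$ nodes, which need not be distinct. A *morphism* $G\rightharpoonup H$ is a partial map on elements that preserves labels and attachments. If it is defined on an edge, it must be defined on the nodes of that edge. Total morphisms are written $\to$. Disjoint union, written $+$, is the coproduct. Treewidth refers to tree decompositions in which the nodes of each edge share a bag.

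The *pushout* $G_3$ of $\varphi\colon G_0\rightharpoonup G_1$ and $\psi\colon G_0\rightharpoonup G_2$ is constructed as follows [8, 15].

1. In $G_1+G_2$, identify $\varphi(x)$ with $\psi(x)$ whenever both are defined.
2. Remove every class containing $\varphi(x)$ or $\psi(x)$ for an $x$ on which the other morphism is undefined.
3. Remove all edges attached to removed nodes.

We call the resulting morphism $G_2\rightharpoonup G_3$ the *pushout of $\varphi$ along $\psi$*. It is determined up to an isomorphism of $G_3$.

A *rule* is a morphism $r\colon L\rightharpoonup R$, and a *GTS* is a finite set of rules. A total morphism $m\colon L\to G$ is *conflict-free* wrt. $r$ if $m(x)=m(y)$ implies that $r$ is defined on both of $x,y$ or on neither. In that case $G\Rightarrow H$, where $H$ is the pushout of $r$ and $m$, and the co-match $m'\colon R\to H$ is total.

The *handle* $A_\lambda$ consists of one $\lambda$-edge on distinct nodes $1,\dots,\mathit{ar}(\lambda)$. Let $\pi$ be a partition of these nodes. The *fold* by $\pi$ is the quotient morphism $A_\lambda\to A_\lambda/\pi$. The *contraction* by $\pi$ merges the same nodes and also deletes the edge. We write $\vee$ for the join of partitions, $\bot$ for the partition into singletons, and $\pi_{ij}$ for the partition whose only non-singleton block is $\{i,j\}$. Contraction by $\bot$ is edge deletion. *Node deletion* is the rule $\bullet\rightharpoonup\emptyset$, where $\bullet$ is a single node. The *minors* of a graph are obtained from it by node deletions and contractions.

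**Theorem 1 ([13, 19]; see [15, Section 4.1]).** *For every $\Lambda$, the minor ordering is a wqo on all graphs. Coverability wrt. this ordering is decidable for GTSs that contain node deletion and all contractions.*

### 2.3 The Framework

The following definition collects the conditions of [15, Section 3]. Rules and matches range over all morphisms, injective or not, so the conditions do not depend on a particular GTS.

**Definition 1 (Order class, instance).** A class $\mathcal M$ of morphisms is an *order class* if the following hold.

- **(O1)** It contains $\mathrm{id}_\emptyset$ and is closed under composition.
- **(O2)** It is *preserved by total pushouts*: every pushout of a member of $\mathcal M$ along a total morphism is in $\mathcal M$.
- **(O3)** It is *pushout closed*. Let $m\colon L\to G$ be conflict-free wrt. $r\colon L\rightharpoonup R$, let $r'\colon G\rightharpoonup H$ and $m'\colon R\to H$ form their pushout, and let $\mu\colon H\rightharpoonup S$ be in $\mathcal M$. Then there are $\mu_G\colon G\rightharpoonup G'$ and $\mu_R\colon R\rightharpoonup R'$ in $\mathcal M$, a morphism $s\colon G'\rightharpoonup S$ and a total morphism $n\colon R'\to S$ such that
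  - $s\mu_G=\mu r'$ and $n\mu_R=\mu m'$,
  - $s,n$ form a pushout of $\mu_Gm$ and $\mu_Rr$, called the *outer pushout*, and
  - $\mu_Gm$ is total and conflict-free wrt. $r$.

Write $G'\sqsubseteq G$ if $\mathcal M$ contains a morphism $G\rightharpoonup G'$. If $\sqsubseteq$ is antisymmetric up to isomorphism, we call $\mathcal M$, and also $\sqsubseteq$, an *instance*.

By (O1) and (O2), an order class contains all isomorphisms and is closed under $+$.

## 3 Order Morphisms are Context-Free

**Definition 2 (Production, step).** The *atoms* are $\emptyset$, $\bullet$ and the handles. The *core* of $\bullet$ is its node, and the core of a handle is its edge.

A *production* is a morphism $p\colon A\rightharpoonup B$ from an atom. If $A$ is a handle, $p$ must be defined on all its nodes. It *removes* its core if it is undefined there, and it *creates* the elements of $B$ outside its image.

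A *step* is a pushout of a production along a total morphism $A\to H$. If $A\neq\emptyset$, this morphism is determined by the image $x$ of the core, and we say that $p$ is *applied at* $x$. For a set $P$ of productions, $\langle P\rangle$ is the class of all composites of steps with productions from $P$.

These are the derivations of hyperedge replacement [11], extended by productions for nodes and for the empty graph. One further operation is needed, since a pushout may identify the places at which two productions are applied.

**Definition 3 (Parallel composition).** For productions $p_1,\dots,p_t$ with the same atom $A$, let $p_1\parallel\dots\parallel p_t$ be the pushout of $p_1+\dots+p_t$ along the codiagonal $A+\dots+A\to A$.

This is again a production. It performs all identifications of the $p_i$, removes the core if some $p_i$ does, and creates the disjoint union of what they create. For $t=0$ it is the identity.

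**Definition 4 (Admissible set).** A set $P$ of productions is *admissible* if the following hold.

- **(A1)** $P$ contains the identities of all atoms and every production that lies in $\langle P\rangle$.
- **(A2)** $P$ is closed under parallel composition.
- **(A3)** If $p\in P$ removes its core, then $P$ contains a surjective production with the same atom that removes the core and identifies only nodes identified by $p$.

**Theorem 2 (Classification).** *The map $P\mapsto\langle P\rangle$ is a bijection from admissible sets to order classes. Its inverse sends an order class to the set of productions it contains. Thus the instances are exactly the classes $\langle P\rangle$ with $P$ admissible whose order is antisymmetric up to isomorphism.*

The main idea is to apply (O3) to a rule that no system model would contain. Every graph $H$ arises in one rewriting step from the disjoint union of its edges, by a rule that glues their nodes together. Pushout closure then splits any order morphism out of $H$ into independent actions on the nodes and edges.

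*Example 1.* In the access control model of [15], a write right can be downgraded to a read right. Let $p_t$ replace a write edge by $t$ parallel read edges. An instance containing $p_1$ contains every $p_t$ with $t\geq1$ by (A2), and it contains $p_0$ by (A3). Conversely, the $p_t$ and the identities form an admissible set. Its order is antisymmetric, because every non-trivial step lowers the number of write edges. So order morphisms need not be surjective.

## 4 Orders and Well-quasi-orders in the Framework

### 4.1 Finitary Instances

Recall that an instance is *finitary* if each graph has, up to isomorphism, finitely many graphs below it.

**Definition 5 (Scheme).** A *scheme* consists of a truth value $\delta$ and, for each label $\lambda$, two sets $F_\lambda,C_\lambda$ of partitions of $\{1,\dots,\mathit{ar}(\lambda)\}$ with

$$\bot\in F_\lambda,\qquad F_\lambda\vee F_\lambda\subseteq F_\lambda,\qquad C_\lambda\vee(F_\lambda\cup C_\lambda)\subseteq C_\lambda .$$

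Its productions are the identities of atoms, node deletion if $\delta$ holds, the folds by members of $F_\lambda$, and the contractions by members of $C_\lambda$.

**Theorem 3 (Finitary instances).** *The finitary instances are exactly the classes generated by the productions of a scheme. Different schemes give different orders.*

With $F_\lambda=\{\bot\}$ we find the following familiar orders.

| order | $\delta$ | $C_\lambda$ |
|---|---|---|
| induced subgraph | true | $\emptyset$ |
| subgraph | true | $\{\bot\}$ |
| minor | true | all partitions |
| induced minor (binary labels, parallel edges kept) | true | $\{\pi_{12}\}$ |

For a single binary label there are four choices of $C_\lambda$ if $F_\lambda=\{\bot\}$, and three if $F_\lambda=\{\bot,\pi_{12}\}$. Together with the choice of $\delta$, this gives 14 finitary instances.

**Corollary 1.** *The topological minor ordering and the immersion ordering on directed graphs are not instances, whichever morphisms are chosen to represent them.*

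*Proof.* In both orders each graph has finitely many graphs below it, so as instances they would come from schemes. A directed cycle lies below every longer one without being a subgraph of it. Hence $\pi_{12}\in F_\lambda\cup C_\lambda$.

Take the six-node tree with two adjacent nodes of degree three, and apply this fold or contraction to the edge between them. The result has a node with four distinct neighbours. But passing to a topological minor or an immersed graph never increases the maximum degree. ∎

### 4.2 The Minor Ordering is the Least Well-quasi-order

The next theorem covers all instances, including those with infinitely many productions.

**Theorem 4 (Well-quasi-ordered instances).** *For an instance $\mathcal M$ with order $\sqsubseteq$, the following are equivalent.*

1. *$\sqsubseteq$ is a wqo on all graphs.*
2. *For every $w$, $\sqsubseteq$ is a wqo on the graphs of treewidth at most $w$.*
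3. *$\mathcal M$ contains node deletion and all contractions.*
4. *$\sqsubseteq$ contains the minor ordering.*

Pushout closure cannot be omitted from the hypothesis.

*Example 2.* Let $\Lambda$ consist of one binary label. Consider the surjective morphisms that identify two nodes only if an undirected walk of even length joins them. Even walks lift along such morphisms and are preserved by total morphisms, so (O1) and (O2) hold. The order is antisymmetric by surjectivity. Every graph below a bipartite graph is bipartite, so the order does not contain the minor ordering.

It is nevertheless a wqo. By Higman's lemma [12] it suffices to consider a sequence of connected graphs $G_i$, each with at least one edge. Being joined by an even walk divides the nodes of such a graph into at most two classes. Colour the nodes accordingly, and label each edge with the colours of its ends.

Theorem 1 yields $i<j$ and a surjective morphism $G_j\rightharpoonup G_i$ preserving these labels. Restrict it to the edges on which it is defined and their nodes. The restriction is still surjective, and it identifies only nodes of equal colour.

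### 4.3 Coverability

Failure of the wqo property does not by itself exclude some other decision procedure. For finitary instances we can exclude it, if GTSs may use further labels for their control states.

The *extension* of a finitary instance to a finite label set $\Lambda'\supseteq\Lambda$ keeps $\delta$ and the given sets $F_\lambda,C_\lambda$. It treats each new label as the minor ordering does, with no non-trivial folds and with all contractions. A GTS is *lossy* if it contains the productions of the scheme as rules. In a lossy GTS every graph can be rewritten to every smaller one. Such a GTS is therefore compatible with the order, and coverability coincides with reachability.

**Theorem 5 (Decidability).** *Let $\sqsubseteq$ be a finitary instance.*

1. *If $\sqsubseteq$ contains the minor ordering, then for each extension coverability is decidable for all compatible GTSs.*
2. *Otherwise there are an extension, a lossy GTS and a graph $T$ such that it is undecidable whether $T$ can be covered from a given graph.*

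## 5 Conclusion

The conditions of [15] describe context-free orders, and the minor ordering is the least of these that is a wqo on all graphs. An order that avoids some contraction must therefore either be restricted to a smaller set of graphs or leave the framework. We have not determined, for each instance, the sets of graphs on which it is a wqo.

Closure under joins arises from pushouts that identify edges. If (O2) were required only along morphisms injective on edges, this part of our argument would fail. We do not know whether node deletion and the contractions with blocks of size at most two generate a wqo on all graphs, even for one ternary label.

*Related work.* The three original instances are verified separately in [13, 15]. Later work adds whole neighbourhood operations [6], studies resilience [17], and bounds the complexity of coverability for bounded path length [3]. These papers work with fixed orders, and we know of no earlier classification of the instances. Well-quasi-ordered classes for individual orders are studied in [7, 9, 14].

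Lemma 1 below resembles the context-freeness lemma of hyperedge replacement [11]. There the decomposition is deduced from a grammar, while here the grammar is deduced from the axioms. Parallel composition is a simple case of amalgamation [5]. The wheels in the proof of Theorem 4 adapt the usual antichain of cycles, and the contractions they force are the simplest of the pairings required of robust patches in [18].

Bertrand et al. [4] study reachability and coverability for GTSs containing minor rules, with undecidability proofs based on counter machines. Theorem 5(2) continues this line: one missing production for one label suffices. The receipts in its proof are the standard device for showing that reachability is undecidable for reset nets, a result that goes back to [2].

## References

1. P. A. Abdulla, K. Čerāns, B. Jonsson, Y.-K. Tsay. General decidability theorems for infinite-state systems. *LICS*, 1996.
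2. T. Araki, T. Kasami. Some decision problems related to the reachability problem for Petri nets. *Theoret. Comput. Sci.* 3, 1976.
3. A. R. Balasubramanian, F. Schmidt. The complexity of nested reset counter systems. arXiv:2605.14850, 2026.
4. N. Bertrand, G. Delzanno, B. König, A. Sangnier, J. Stückrath. On the decidability status of reachability and coverability in graph transformation systems. *RTA*, 2012.
5. P. Boehm, H. Fonio, A. Habel. Amalgamation of graph transformations: a synchronization mechanism. *J. Comput. System Sci.* 34, 1987.
6. G. Delzanno, J. Stückrath. Parameterized verification of graph transformation systems with whole neighbourhood operations. *RP*, 2014.
7. G. Ding. Subgraphs and well-quasi-ordering. *J. Graph Theory* 16, 1992.
8. H. Ehrig et al. Algebraic approaches to graph transformation, part II. In *Handbook of Graph Grammars and Computing by Graph Transformation*, vol. 1, 1997.
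9. M. R. Fellows, D. Hermelin, F. A. Rosamond. Well quasi orders in subclasses of bounded treewidth graphs and their algorithmic applications. *Algorithmica* 64, 2012.
10. A. Finkel, P. Schnoebelen. Well-structured transition systems everywhere! *Theoret. Comput. Sci.* 256, 2001.
11. A. Habel. *Hyperedge Replacement: Grammars and Languages*. LNCS 643, 1992.
12. G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.
13. S. Joshi, B. König. Applying the graph minor theorem to the verification of graph transformation systems. *CAV*, 2008. Corrected version: Technical Report 2012-01, Universität Duisburg-Essen.
14. M. Kamiński, J.-F. Raymond, T. Trunck. Multigraphs without large bonds are wqo by contraction. arXiv:1412.2407.
15. B. König, J. Stückrath. A general framework for well-structured graph transformation systems. *CONCUR*, 2014. arXiv:1406.4782.
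16. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
17. O. Özkan, N. Würdemann. Resilience of well-structured graph transformation systems. arXiv:2108.00889.
18. N. Robertson, P. Seymour. Graph minors XX. Wagner's conjecture. *J. Combin. Theory Ser. B* 92, 2004.
19. N. Robertson, P. Seymour. Graph minors XXIII. Nash-Williams' immersion conjecture. *J. Combin. Theory Ser. B* 100, 2010.

## A Proofs

We freely use that pushout squares can be pasted and that a sum of pushout squares is a pushout square. In particular:

> (∗) The pushout of $\alpha+\beta$ along $[g,h]$ is $\nu'\nu$, where $\nu$ is the pushout of $\alpha$ along $g$, and $\nu'$ is the pushout of $\beta$ along $\nu h$.

### A.1 Order Morphisms are Context-Free

A *parallel step* on $H$ is a pushout of a finite sum of productions along a total morphism into $H$ under which every element $x$ of $H$ is the image of exactly one core. Productions with empty atom may occur any number of times. We write $p_x$ for the production belonging to $x$.

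By the construction of pushouts, a parallel step has the following effect.

- It merges the nodes of each edge $e$ as prescribed by $p_e$, and adds all created elements.
- It removes the class of each $x$ for which $p_x$ removes its core.
- It removes the edges attached to removed nodes.

In particular, it never identifies edges.

**Lemma 1.** *If $\mathcal M$ satisfies (O3), then every $\mu\colon H\rightharpoonup S$ in $\mathcal M$ is a parallel step whose productions lie in $\mathcal M$.*

*Proof.* Suppose first that $H=G+R$, and apply (O3) with $L=\emptyset$. The outer pushout exhibits $S$ as $G'+R'$, and $\mu=\mu_G+\mu_R$. By induction, a member of $\mathcal M$ whose source is a sum of atoms is a sum of members of $\mathcal M$ with these atoms as sources. Here we regard $\emptyset$ as a sum of one atom.

Now let $H$ be arbitrary. Let $G$ be a sum of handles, one for each edge of $H$. Let $L$ and $R$ be the edgeless graphs on the nodes of $G$ and of $H$ respectively. Let $m\colon L\to G$ be the inclusion, and let $r\colon L\to R$ send each node of a handle to the corresponding node of $H$. The pushout of $r$ and $m$ is $H$, and $r',m'$ are total.

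Apply (O3). By the first paragraph, and because $\mu_Gm$ is total, both $\mu_G$ and $\mu_R$ are sums of productions. It remains to show that $\mu$ and $[s,n]$ form a pushout of $[r',m']$ and $\mu_G+\mu_R$.

The square commutes by (O3). Let $a,b,h$ satisfy $hr'=a\mu_G$ and $hm'=b\mu_R$. Then $a\mu_Gm=b\mu_Rr$, so the outer pushout gives a unique $\eta$ with $\eta s=a$ and $\eta n=b$. Moreover $\eta\mu r'=hr'$ and $\eta\mu m'=hm'$. Since $H$ is a pushout, $\eta\mu=h$. ∎

**Lemma 2.** *Let $P$ contain the identities of atoms and satisfy (A2).*

1. *Every pushout of a sum of productions from $P$ along a total morphism is a parallel step over $P$. Hence parallel steps over $P$ are preserved by total pushouts.*
2. *Every parallel step over $P$ lies in $\langle P\rangle$.*

*Proof.* (1) Group the non-empty atoms by the image of their core, with an empty group for each element that is not such an image. The total morphism factors as a sum of codiagonals followed by a morphism that hits each element with exactly one core. Pushing out along the codiagonals replaces each group by its parallel composition, which lies in $P$. The second assertion follows by pasting.

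(2) A step at an edge is defined on all nodes and all other edges, and it keeps these edges distinct. A step at a node is defined and injective on all other nodes. By (∗), productions at distinct edges can therefore be applied one after another, and so can productions at distinct nodes.

First apply the productions with empty atom, and then those at edges. What remains is a pushout of a sum of node productions along a total morphism. After grouping them as in (1), they are applied at distinct nodes. ∎

**Lemma 3.** *If $\mathcal M$ satisfies (O3), then the set of productions in $\mathcal M$ satisfies (A3).*

*Proof.* Let $p\colon A\rightharpoonup B$ in $\mathcal M$ remove its core, and let $t$ exceed the number of elements of $B$. Obtain $R$ from $A$ by replacing the core with $t$ copies, which are isolated nodes or parallel edges. Let $m\colon R\to A$ identify the copies.

Apply (O3) with $L=R$, $r=\mathrm{id}$, $G=H=A$ and $\mu=p$. We obtain $\mu_R\in\mathcal M$ and a total $n$ with $n\mu_R=pm$. Thus $\mu_R$ is undefined exactly on the $t$ copies, and it identifies only nodes identified by $p$.

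By Lemma 1, $\mu_R$ is a parallel step. Let $q_1,\dots,q_t\in\mathcal M$ be its productions at the copies. If $A$ is a handle, $\mu_R$ removes no node. If $A=\bullet$, there are no edges along which nodes could be merged. In either case it follows that each $q_i$ removes its core and identifies only nodes identified by $p$, and that everything it creates is present in $R'$.

The created elements lie outside the image of $\mu_R$, so they form singleton classes in the outer pushout. Since $n$ is total, it maps them injectively into $B$. By the choice of $t$, some $q_i$ creates nothing, and is therefore surjective. ∎

**Lemma 4.** *If $P$ is admissible, then $\langle P\rangle$ satisfies (O3).*

*Proof.* Call a pushout square $(r,m,r',m')$ *good* if $m$ and $m'$ are total. Take a good square with corner $H$, and let $\nu\colon H\rightharpoonup S$ be the pushout of $p\in P$ along $g\colon A\to H$. We construct $\alpha\colon G\rightharpoonup G'$ and $\beta\colon R\rightharpoonup R'$ in $\langle P\rangle$ and a good pushout square $(\beta r,\alpha m,s,n)$ with corner $S$ such that

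- $s\alpha=\nu r'$ and $n\beta=\nu m'$, and
- $\alpha$ identifies distinct elements only if $r'$ is defined on both.

If $A\ne\emptyset$, let $x$ be the image of the core.

*Case 1: $A=\emptyset$ or $x\notin m'(R)$.* In the latter situation $x=r'(y)$ for some $y\in G$, and $y\notin m(L)$ by commutativity. In both situations $g=r'\tilde g$ for a total $\tilde g\colon A\to G$, which sends the core, if there is one, to $y$.

Let $\alpha$ be the pushout of $p$ along $\tilde g$, and let $\beta=\mathrm{id}$. By pasting, $\nu$ is the pushout of $\alpha$ along $r'$. Hence $S$ is the pushout of $r$ and $\alpha m$, with $n=\nu m'$.

The morphism $\alpha$ is undefined at most on $y$ and on edges attached to $y$. None of these lies in the subgraph $m(L)$, so $\alpha m$ is total. For the same reason $\nu m'$ is total. Finally, $\alpha$ identifies elements only if $y$ is an edge and they are nodes of $y$, and $r'$ is defined on those.

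*Case 2: $x$ has preimages $x_1,\dots,x_t$ under $m'$, with $t\ge1$.* If $p$ removes its core, let $q$ be given by (A3). Otherwise let $q=\mathrm{id}_A$. In both situations $p$ factors through the surjection $q$, so $p\parallel q\parallel\dots\parallel q$ is isomorphic to $p$.

Let $\alpha=\mathrm{id}$, and let $\beta$ apply $p$ at $x_1$ and $q$ at $x_2,\dots,x_t$. By Lemma 2, $\beta\in\langle P\rangle$. The pushout of $\beta$ along $m'$ is the pushout of $p\parallel q\parallel\dots\parallel q$ along $g$, which is $\nu$. By pasting, $S$ is the pushout of $\beta r$ and $m$.

The morphism $\beta$ is undefined exactly on the $m'$-preimages of the elements on which $\nu$ is undefined. So $m'$ is conflict-free wrt. $\beta$, and the co-match $n$ is total. This completes the construction.

Now let a square and a morphism $\mu\in\langle P\rangle$ be given as in (O3). The square is good. Repeat the construction for each step of $\mu$, and let $\mu_G$ and $\mu_R$ be the composites of the morphisms $\alpha$ and $\beta$.

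Only the conflict-freeness of $\mu_Gm$ wrt. $r$ remains to be checked. Let $z,z'\in L$ have the same image under $\mu_Gm$. If $m(z)=m(z')$, use that $m$ is conflict-free. Otherwise their images are first identified by some $\alpha$, applied to an intermediate square $(r_i,m_i,r_i',m_i')$. Then $r_i'm_i=m_i'r_i$ is defined on $z$ and $z'$. Hence so is $r_i$, and hence so is $r$. ∎

**Proof of Theorem 2.** Let $\mathcal M$ be an order class and $P$ its set of productions. By (O1) and (O2), $\langle P\rangle\subseteq\mathcal M$, and (A1) and (A2) hold. Lemma 3 gives (A3). Lemmas 1 and 2(2) give $\mathcal M\subseteq\langle P\rangle$.

Conversely, let $P$ be admissible. The class $\langle P\rangle$ satisfies (O1) by definition and (O3) by Lemma 4. By (A1), its productions are exactly those in $P$. By Lemma 1 all its members are parallel steps over $P$, so Lemma 2 gives (O2). ∎

### A.2 Finitary Instances

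**Proof of Theorem 3.** If a production $p$ of an instance creates an element, then its $t$-fold parallel composition creates at least $t$ elements. The atom of $p$ then has infinitely many graphs below it. So all productions of a finitary instance are surjective.

Conversely, surjective productions generate surjective morphisms. The resulting order is antisymmetric up to isomorphism, and each graph has finitely many graphs below it. By Theorem 2 it therefore suffices to determine the admissible sets of surjective productions.

Up to isomorphism, the surjective productions are the identities, node deletion, the folds and the contractions. A parallel composition of folds and contractions uses the join of their partitions, and it is a fold exactly if all of them are folds. Hence a set containing the identities satisfies (A2) if and only if it comes from a scheme. Condition (A3) is witnessed by $p$ itself.

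For (A1), only handles need attention. A composite of steps that starts at a handle and is defined on all its nodes contains no node deletion. Apart from isomorphisms, it consists of folds followed by at most one contraction. It is thus the fold or contraction by the join of their partitions, which belongs to the scheme.

Finally, the order determines the scheme.

- The value $\delta$ is true if and only if $\emptyset\sqsubseteq\bullet$.
- We have $\pi\in F_\lambda$ if and only if $A_\lambda/\pi\sqsubseteq A_\lambda$.
- We have $\pi\in C_\lambda$ if and only if $A_\lambda/\pi$ lies below the handle with its edge doubled. Indeed, a derivation witnessing this consists of exactly one contraction and some folds, and the join of their partitions lies in $C_\lambda$. ∎

### A.3 The Minor Ordering is the Least Well-quasi-order

**Proof of Theorem 4.** The implications (1)⇒(2) and (3)⇒(4) are immediate, and (4)⇒(1) follows from Theorem 1. We assume (2) and prove (3).

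*Productions cannot grow.* Merging nodes of one edge does not increase treewidth, and the elements created by a step fit into one new bag. So repeated application of a fixed production keeps the treewidth bounded. By (2) and antisymmetry, it cannot produce infinitely many pairwise non-isomorphic graphs. This has two consequences for a production $p\in\mathcal M$.

- **(a)** If $p$ has empty atom or keeps its core, then it creates nothing. Otherwise apply it repeatedly at the same place. From the second application on, nothing more is merged and the graph grows.
- **(b)** If $p$ removes its core, then it creates no element of the same kind: no node if its atom is $\bullet$, and no $\lambda$-edge if its atom is $A_\lambda$. Otherwise $p\parallel p$ could be applied forever, increasing the number of such elements each time.

In particular, node productions create at most edges of arity zero.

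*Node deletion.* By (2), $\mathcal M$ contains a morphism from an edgeless graph to an edgeless graph with fewer nodes. By Lemma 1 it is a parallel step, so some $p_v$ removes its core. Any edge created by $p_v$ has arity zero and would be present in the result. Hence $p_v$ creates nothing, and is node deletion.

*Contractions.* Fix a label $\lambda$ of arity $k$. Every partition other than $\bot$ is a join of partitions $\pi_{ij}$. By (A2) it suffices to find the contraction by $\pi$ for $\pi=\bot$ and for $\pi=\pi_{ij}$. For $N\ge2$ define $W_N$ as follows.

- If $\pi=\bot$, then $W_N$ has $N$ parallel $\lambda$-edges on $k$ distinct nodes.
- If $\pi=\pi_{ij}$, then $W_N$ is a wheel. It has *rim nodes* $v_t$ for $t\in\mathbb Z_N$, and a *hub* $z_l$ for each position $l\ne i,j$. Its $\lambda$-edge $e_t$ has $v_t$ at position $i$, $v_{t+1}$ at position $j$, and $z_l$ at every other position $l$.

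These graphs have treewidth at most $k$. So there are $N<N'$ and a morphism $\mu\colon W_{N'}\rightharpoonup W_N$ in $\mathcal M$. By Lemma 1, $\mu$ is a parallel step with productions in $\mathcal M$.

By (a) and (b), this step creates no $\lambda$-edge. (For $k=0$, note that there are no nodes and hence no node productions.) Every node of $W_N$ lies on an edge, so $\mu$ is surjective. Say that an edge *survives* if $\mu$ is defined on it. Exactly $N$ edges survive, and $\mu$ is defined and injective on the nodes of each of them.

We claim that there is a non-surviving edge $e$ such that $\mu$ is defined on all nodes of $e$ and $p_e$ merges them exactly according to $\pi$. For $\pi=\bot$, any non-surviving edge will do.

For $\pi=\pi_{ij}$, any surviving edge shows that $\mu$ maps each hub to the corresponding hub. Choose $t$ such that $e_{t-1}$ survives and $e=e_t$ does not. Then $\mu(v_t)$ is a rim node of $W_N$, so it occupies position $i$ of some edge of $W_N$. Hence $\mu(v_t)=\mu(v_u)$ for a surviving edge $e_u$, and $u\neq t$.

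Thus $v_t$ is merged with another node. Its only edges are $e_{t-1}$ and $e$, and $p_{e_{t-1}}$ merges nothing. So $p_e$ merges $v_t$ with another node of $e$. The images of the hubs are pairwise distinct and differ from $\mu(v_t)$. Therefore $p_e$ merges $v_t$ with $v_{t+1}$ and merges nothing else. In particular $\mu$ is defined on $v_{t+1}$, which proves the claim.

Since $e$ is removed while its nodes are not, $p_e$ removes its core. Anything created by $p_e$ would be present in $W_N$ and would lie outside the image of the surjection $\mu$. So $p_e$ creates nothing, and is the contraction by $\pi$. ∎

### A.4 Coverability

**Proof of Theorem 5.** (1) By Theorem 4, the extension contains node deletion and all contractions. Given a compatible GTS $\mathcal R$, add the finitely many productions of the scheme to obtain $\mathcal R^+$.

By compatibility and induction, every graph reachable in $\mathcal R^+$ lies below a graph reachable in $\mathcal R$. Hence a graph is coverable in $\mathcal R$ if and only if it is reachable in $\mathcal R^+$. This holds if and only if it is coverable in $\mathcal R^+$ wrt. the minor ordering, which is decidable by Theorem 1.

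(2) Fix a two-counter machine with increments, decrements and zero tests for which it is undecidable, given $a$, whether $(q_0,a,0)$ reaches $(q_f,0,0)$ [16]. We encode each configuration by a graph with one *control edge*, whose label is new and names the state.

The GTS consists of the productions of the extended scheme and one rule for each instruction. Such a rule deletes the control edge and creates one for the successor state, on the same nodes unless stated otherwise. A lost control edge can therefore never be regained. Let $T$ encode $(q_f,0,0)$. Since the GTS is lossy, it suffices to show that $T$ is reachable from the encoding of $(q_0,a,0)$ exactly if the machine reaches $(q_f,0,0)$.

As $C_\lambda$ is closed under joins, one of the following cases applies.

*Case 1: for some $\lambda$ and $i\neq j$, we have $\bot\in C_\lambda$ and $\pi_{ij}\notin C_\lambda$.* Then $F_\lambda\subseteq C_\lambda$, so also $\pi_{ij}\notin F_\lambda$.

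The control edge is attached to nodes $b_1,h_1,b_2,h_2$ and to $\mathit{ar}(\lambda)-2$ distinct *hubs*. A *link* from $x$ to $y$ is a $\lambda$-edge with $x$ at position $i$, $y$ at position $j$, and the hubs in order at the other positions. The value of counter $c$ is the length of a chain of links from $b_c$ to $h_c$, with $b_c=h_c$ for the value zero. The chain nodes are not hubs, and the two chains have no chain node in common.

- An increment adds a link from $h_c$ to a fresh node, which becomes $h_c$.
- A decrement deletes a link from some $x$ to $h_c$, and merges $x$ with $h_c$.
- A zero test has $b_c=h_c$ in its left-hand side.

On encodings, these rules simulate the machine exactly.

A *free walk* is a sequence of non-hub nodes in which consecutive nodes lie on a common $\lambda$-edge. Call a reachable graph *intact* if it has a control edge, its hubs are distinct, and for both $c$ a free walk leads from $b_c$ to $h_c$. The graph $T$ is intact.

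We show that if $G\Rightarrow G'$ and $G'$ is intact, then so is $G$. This is clear for the control edge and the hubs. Apart from replacing the control edge, a rule other than an increment only deletes elements and merges nodes of a single $\lambda$-edge. So the preimages of a non-hub node are non-hubs and, if there are several, lie on a common $\lambda$-edge. Free walks therefore lift from $G'$ to $G$. After an increment, the only possible non-hub neighbour of the fresh node is the old $h_c$. Removing the fresh node from the two walks gives the required walks in $G$.

Hence all graphs on a run to $T$ are intact. On the other hand, applying a non-identity production to an encoding never gives an intact graph:

- Contracting the control edge, or deleting one of its nodes, removes the control edge.
- Deleting a link or an inner chain node cuts a chain.
- Any other production acts on a link with a partition different from $\bot$ and $\pi_{ij}$. It merges two hubs, or it merges a hub with a node of some chain $c$. In the encoding every free walk from $b_c$ to $h_c$ visits that node, so by lifting no such walk remains.

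A run to $T$ thus uses only machine rules and identities, as required.

*Case 2: $\bot\notin C_\lambda$ for some $\lambda$, or $\delta$ is false.* The control edge is attached to distinct nodes $u_1,u_2$ and to a list $z$ of further distinct nodes. The value of counter $c$ is the number of *tokens* at $u_c$, which are unary edges with a new label. In addition, an encoding contains one *receipt* for each token. Receipts are defined as follows.

- If $\bot\notin C_\lambda$ for some $\lambda$, then $z$ has length $\mathit{ar}(\lambda)$, and a receipt is a $\lambda$-edge attached to $z$.
- Otherwise $z$ is empty, and a receipt is a node not on the control edge. It initially carries a unary edge with a second new label, by which decrements recognise it.

An increment adds a token and a receipt, and a decrement deletes a token and a receipt. A zero test deletes $u_c$ with all its tokens and replaces it by a fresh node. Every run of the machine is thereby simulated on encodings.

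Conversely, consider a run from an encoding to $T$. The control edge is never lost. The nodes of $z$ are never merged, since merging cannot be undone. All other nodes lie only on the control edge and on unary edges, so they are not merged either.

No production in this run changes the number of receipts. For receipts of the first kind, any non-identity production applied to a receipt would merge nodes of $z$, and deleting a node of $z$ would remove the control edge. For receipts of the second kind, node deletion is not available.

Consider the number of receipts minus the number of tokens. It is zero at both ends of the run and never decreases. It increases whenever a production deletes a token or a zero test is applied to a non-zero counter. So neither of these happens, and the machine rules in the run form a computation ending in $(q_f,0,0)$. ∎
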